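\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calG}{\mathcal{G}}

\begin{document}
\title{On Proving The Central Limit Theorem for Two-Way Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chiang and Sasaki (2023) proved a central limit theorem for two-way clustered triangular arrays in which the interaction between rows and columns need not be negligible.
Their proof uses a martingale limit theorem and several pages of fourth-moment calculations.
This paper gives an elementary proof with neither.
We differentiate the characteristic function in the strength of the interaction and estimate the contribution of a single cell.
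The only moments of sums that enter are variances, and the only limit theorem we import is L\'evy's continuity theorem.
The proof also gives an explicit error bound and dispenses with several of the original hypotheses.
\end{abstract}

\section{Introduction}

Data indexed by two labels, such as firms and years, are usually dependent along both.
The standard errors of Cameron, Gelbach, and Miller (2011) and Thompson (2011) are designed for such data and are used with normal critical values.
Menzel (2021) showed that those critical values can be wrong.
The sample mean contains an interaction between the row shocks and the column shocks, and in a fixed model this interaction has a non-gaussian limit.

Chiang and Sasaki (2023, Theorem 1) let the model change with the sample size.
They proved that the linear part plus the interaction is asymptotically gaussian when the interaction is spread over many factors.
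Their proof arranges the array as a martingale and expands the fourth moments of its increments and the variance of the sum of its conditional variances.
It does so for the interaction alone, and then adds the linear part, distinguishing three cases according to which part is larger.

This paper shows that these steps can all be omitted.
We prove one inequality, which says that adding the interaction to \emph{any} linear part multiplies its characteristic function by a gaussian factor, up to a small error.
What is left is a sum of independent variables.
Appendices \ref{app:aux} and \ref{app:main} contain the whole proof.

{\bf Relation to the Literature:}
Gaussian limits for degenerate $U$-statistics with varying kernels were obtained with martingales by Hall (1984) and de Jong (1987).
Khashimov (1988) treated the two-sample case without a linear part; as Chiang and Sasaki (2023, Remark 3) describe, he used an orthonormal expansion and characteristic functions.
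Two recent papers contain results close to the theorem studied here.
Imai (2026) derives high-dimensional bounds from exchangeable pairs and maximal inequalities.
Le Minh (2026, Theorem 1) treats general $U$-statistics of exchangeable arrays, under bounded kurtosis, through the multivariate de Jong theorem of D\"obler and Peccati (2017).
A more elementary device is to condition on one of the two samples, as Kim and Ramdas (2024) do for studentized cross $U$-statistics.
Section \ref{sec:discussion} compares these routes with ours.

Our tools are classical.
Deriving an approximate differential equation for a characteristic function is Tikhomirov's (1980) form of the method of Stein (1972); see G\"otze and Tikhomirov (1999) for quadratic forms.
Separating a summand from the terms that depend on it is the local approach of Barbour, Karo\'nski, and Ruci\'nski (1989), and Yap (2025) applies Stein's method for local dependence to two-way clustering.
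Inequality \eqref{eq:cycle} below is the four-cycle bound familiar from quasi-random graphs (Chung, Graham, and Wilson, 1989).
Our contribution is to combine them so that no moment expansion remains.
We differentiate in the interaction only, and we let degeneracy center the exponential of a row and that of a column at the same time.

\section{Why Is The Interaction Gaussian?}\label{sec:why}

This section describes the argument informally.
Let $L$ be the linear part and $W=\sum_{i,t}w_{it}$ the interaction in an $N\times T$ array, scaled so that $L+W$ has unit variance.
Write $e(x)=\exp(\ii x)$, where $\ii=\sqrt{-1}$, and let $\varphi(s)=E[e(L+sW)]$.
All cells contribute equally to the derivative, so
\begin{align*}
\varphi'(s)=\ii NT\,E[w_{11}\,e(L+sW)].
\end{align*}

The factor $w_{11}$ is correlated with the exponent for two reasons.
First, it occurs there itself.
This contributes about $-s\,Var(W)\varphi(s)$ to $\varphi'(s)$, exactly as an independent gaussian $W$ would.
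Second, it shares a shock with the rest $A$ of its row and another with the rest $B$ of its column.
Because $w_{11}$ is orthogonal to every function of only one of the two shocks, $e(A)e(B)$ can be replaced by $\{e(A)-1\}\{e(B)-1\}$.
This product has size $(NT)^{-1/2}$, as does $w_{11}$, and these sizes cancel the factor $NT$.
The second contribution is therefore at most the largest correlation of $w_{11}$ with a product of a row function and a column function.
That correlation is small when no single factor dominates the interaction.

\section{The Main Result}\label{sec:main}

We use the model of Chiang and Sasaki (2023).
Let $D_{it}=f_{NT}(\alpha_i,\gamma_t,\varepsilon_{it})$ have mean zero, where $(\alpha_i)$, $(\gamma_t)$, and $(\varepsilon_{it})$ are three independent i.i.d.\ families.
The sample mean decomposes as
\begin{align*}
\widehat\theta=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T D_{it}
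=\underbrace{\sum_{i}a_i+\sum_{t}b_t}_{=:L}+\underbrace{\sum_{i,t}w_{it}}_{=:W}+\underbrace{\sum_{i,t}r_{it}}_{=:R},
\end{align*}
where
\begin{align*}
a_i&=N^{-1}E[D_{it}|\alpha_i],
&w_{it}&=(NT)^{-1}\{E[D_{it}|\alpha_i,\gamma_t]-E[D_{it}|\alpha_i]-E[D_{it}|\gamma_t]\},\\
b_t&=T^{-1}E[D_{it}|\gamma_t],
&r_{it}&=(NT)^{-1}\{D_{it}-E[D_{it}|\alpha_i,\gamma_t]\}.
\end{align*}
The dependence on $(N,T)$ is suppressed. By construction,
\begin{align}\label{eq:deg}
E[a_i]=E[b_t]=0,\qquad E[w_{it}|\alpha_i]=E[w_{it}|\gamma_t]=0.
\end{align}
So that $L+W$ can be standardized, we take $a_1$, $b_1$, and $w_{11}$ to be square integrable and not all zero.
Of any two distinct summands of $L+W$, one involves a latent variable that the other does not.
Integrating out that variable shows that they are orthogonal. Hence
\begin{align}\label{eq:var}
\sigma^2:=Var(L+W)=Var(L)+Var(W)=NE[a_1^2]+TE[b_1^2]+NTE[w_{11}^2].
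\end{align}
Define
\begin{align*}
H=E\big[(E[w_{11}w_{21}|\alpha_1,\alpha_2])^2\big].
\end{align*}
In the following conditions, $0/0$ is read as $0$.

\begin{assumption}\label{a:W}
$N,T\to\infty$ with $N/T$ bounded away from zero and infinity, and
\begin{align*}
\frac{E[w_{11}^4]}{N(E[w_{11}^2])^2}\to0,\qquad \frac{H}{(E[w_{11}^2])^2}\to0.
\end{align*}
\end{assumption}

\begin{assumption}\label{a:L}
\begin{align*}
\frac{E[a_1^4]+E[b_1^4]}{N\{(E[a_1^2])^2+(E[b_1^2])^2\}+N^3(E[w_{11}^2])^2}\to0.
\end{align*}
\end{assumption}

The two conditions on fourth moments are of Lyapunov type.
The condition on $H$ is the analogue of that of Hall (1984), and it prevents any one factor from dominating $W$.

\begin{remark}\label{rem:full}
Assumptions \ref{a:W} and \ref{a:L} are parts of Assumptions 1(iii) and 2(ii) of Chiang and Sasaki (2023).
Their Theorem 1 also assumes a lower bound on $E[D_{11}^2]$, a rate condition on $E[a_1^2w_{12}^2]+E[b_1^2w_{21}^2]$, the condition on $H$ with rows and columns exchanged, and convergence of $Var(L)/Var(W)$ in $[0,\infty]$.
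We use none of these, so the theorem below contains theirs.
\qed
\end{remark}

The error bound involves three scale-free quantities,
\begin{align*}
h=\frac{N^2T^2H}{\sigma^4},\qquad
m=\frac{NT(N+T)E[w_{11}^4]}{\sigma^4},\qquad
\ell=\frac{NE[a_1^4]+TE[b_1^4]}{\sigma^4}.
\end{align*}

\begin{theorem}[Central Limit Theorem with an Explicit Bound]\label{thm:main}
For all $N$, $T$, and real $u\neq0$,
\begin{align}\label{eq:main}
\Big|E\big[e^{\ii u(L+W)/\sigma}\big]-e^{-u^2/2}\Big|\le|u|^3\big(h^{1/4}+2m^{1/2}+\ell^{1/2}\big).
\end{align}
Under Assumptions \ref{a:W} and \ref{a:L}, $h$, $m$, and $\ell$ tend to zero, and so $\sigma^{-1}(L+W)\stackrel{d}{\to}N(0,1)$.
\end{theorem}

The bound \eqref{eq:main} does not require $N$ and $T$ to be comparable, as the next example illustrates.

\begin{example}
Let $D_{it}=J^{-1/2}\sum_{j=1}^J\alpha_{ij}\gamma_{tj}$ with independent standard normal factors, so that $\widehat\theta=W$.
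Then $\ell=0$, $h=1/J$, and $m=(3+6/J)(N^{-1}+T^{-1})$.
The standardized mean is thus asymptotically gaussian whenever $J$, $N$, and $T$ diverge, at any relative rates.
\qed
\end{example}

The idiosyncratic term $R$ can be carried through the same argument together with $W$.

\begin{corollary}\label{cor:mean}
Let Assumptions \ref{a:W} and \ref{a:L} hold, and let $\rho:=E[|D_{11}|^3]/(E[D_{11}^2])^{3/2}=o(N^{1/2})$.
Then $\widehat\theta/Var(\widehat\theta)^{1/2}\stackrel{d}{\to}N(0,1)$.
\end{corollary}

\begin{remark}
Since they bound $E[D_{11}^2]$ from below, this gives Corollary 1 of Chiang and Sasaki (2023) when their condition $E[|D_{11}|^3]<\infty$ is read uniformly in $(N,T)$.
Some uniformity is needed.
Let $N=T$ and $D_{it}=\alpha_i+N^{3/2}\eta_{it}$, where $\alpha_i\sim N(0,1)$ and $\eta_{it}$ is a function of $\varepsilon_{it}$ that equals each of $\pm1$ with probability $1/(2N^2)$ and is zero otherwise.
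Every moment is finite for each $N$, and their other conditions hold.
Yet the characteristic function of $N^{1/2}\widehat\theta$ tends to $\exp(-u^2/2+\cos u-1)$.
\qed
\end{remark}

\section{Discussions}\label{sec:discussion}

Table \ref{tab:routes} lists what each route to a theorem of this kind imports and what it must then estimate.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.28\textwidth}|p{0.26\textwidth}p{0.36\textwidth}}
Route & Imported result & Quantities to estimate\\
\hline\hline
Martingale\newline (Chiang and Sasaki, 2023) & Martingale CLT of Heyde and Brown (1970) & Fourth moments of the increments; variance of the conditional variance\\
Fourth moment\newline (Le Minh, 2026) & Multivariate de Jong theorem & Fourth moment of each Hoeffding component\\
Exchangeable pairs\newline (Imai, 2026) & CLT for exchangeable pairs; maximal inequalities & Contractions and higher moments\\
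Conditioning\newline (after Kim and Ramdas, 2024) & Conditional CLT & A higher moment of a row sum; fluctuation of the conditional variance\\
This paper & L\'evy's continuity theorem & Variances of one row and one column\\
\hline
\end{tabular}
\caption{Routes to the gaussian limit.}\label{tab:routes}
\end{table}

The shortest alternative we know is to adapt the conditioning argument to $L+W$.
Given the column shocks, the rows are independent.
One must then still bound a higher moment of a row sum and show that the conditional variance concentrates.
That variance is itself a quadratic statistic in the column shocks, with cross terms between $a_1$ and $w_{1t}$.
These two tasks are the counterparts of Conditions I and II in the martingale proof.

Neither task arises in our proof.
Fourth moments appear only for single summands, through the Cauchy--Schwarz inequality, so the assumptions apply as they stand.
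The linear part enters the error in Lemma \ref{lem:key} only through its variance, which is why there are no cross terms and no cases.

\appendix
\section*{Appendix}

\section{Auxiliary Result}\label{app:aux}

Write $\|X\|=(E[|X|^2])^{1/2}$ and $e(x)=\exp(\ii x)$, and recall that $|e(x)-e(y)|\le|x-y|$.

\begin{lemma}[Removing the Interaction]\label{lem:key}
Let $v=Var(W)=NTE[w_{11}^2]$. Then
\begin{align*}
\big|E[e(L+W)]-\exp(-v/2)\,E[e(L)]\big|\le\sigma^3\big(h^{1/4}+2m^{1/2}\big).
\end{align*}
\end{lemma}

\begin{proof}
Put $w=w_{11}$ and $\varphi(s)=E[e(L+sW)]$, and fix $s\in[0,1]$.
Separate the first row and the first column by writing $L+sW=A+B+C+sw$, where
\begin{align*}
A=a_1+s\sum_{t\ge2}w_{1t},\qquad B=b_1+s\sum_{i\ge2}w_{i1}.
\end{align*}
Let $\calG$ be generated by $(\alpha_i)_{i\ge2}$ and $(\gamma_t)_{t\ge2}$, so that it is independent of $(\alpha_1,\gamma_1)$.
Given $\calG$, the term $A$ is a function of $\alpha_1$, the term $B$ is a function of $\gamma_1$, and $C$ is a constant.
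For $0\le\tau\le s$, put $Y_\tau=A+B+C+\tau w$.
Orthogonality and \eqref{eq:var} give
\begin{align}\label{eq:sizes}
\|A\|^2\le\sigma^2/N,\qquad\|B\|^2\le\sigma^2/T,\qquad\|Y_\tau-C\|^2\le\delta^2:=\sigma^2/N+\sigma^2/T.
\end{align}
By symmetry of the cells and the fundamental theorem of calculus,
\begin{align}\label{eq:derivative}
\frac{\varphi'(s)}{NT}=\ii E[w\,e(Y_s)]=\ii E[w\,e(Y_0)]-\int_0^sE[w^2e(Y_\tau)]\,d\tau.
\end{align}

\medskip
\noindent\textbf{Bounding the First Term.}
Let $p=p(\alpha_1)$ and $q=q(\gamma_1)$ be bounded and complex valued.
Two applications of the Cauchy--Schwarz inequality give
\begin{align}\label{eq:cycle}
|E[wpq]|^2\le\big\|E[wp|\gamma_1]\big\|^2\|q\|^2
=E\big[w_{11}w_{21}\,p(\alpha_1)\overline{p(\alpha_2)}\big]\,\|q\|^2
\le H^{1/2}\|p\|^2\|q\|^2.
\end{align}
Given $\calG$, take $p=e(A)-1$ and $q=e(B)-1$.
Then $e(Y_0)=e(C)(1+p+q+pq)$, and by \eqref{eq:deg} $w$ is conditionally orthogonal to $1$, $p$, and $q$.
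Since $|p|\le|A|$ and $|q|\le|B|$,
\begin{align*}
\big|E[w\,e(Y_0)|\calG]\big|=\big|E[wpq|\calG]\big|\le H^{1/4}E[A^2|\calG]^{1/2}E[B^2|\calG]^{1/2}.
\end{align*}
Taking expectations and using the Cauchy--Schwarz inequality and \eqref{eq:sizes},
\begin{align}\label{eq:first}
|E[w\,e(Y_0)]|\le H^{1/4}\|A\|\|B\|\le\frac{\sigma^3h^{1/4}}{NT}.
\end{align}

\medskip
\noindent\textbf{Bounding the Second Term.}
As $w$ and $C$ are independent, $E[w^2e(C)]=E[w^2]E[e(C)]$.
Also $\varphi(s)=E[e(Y_s)]$. Therefore
\begin{align}\label{eq:second}
\big|E[w^2e(Y_\tau)]-E[w^2]\varphi(s)\big|
\le E\big[w^2|Y_\tau-C|\big]+E[w^2]E\big[|Y_s-C|\big]
\le2\|w^2\|\delta=\frac{2\sigma^3m^{1/2}}{NT}.
\end{align}

\medskip
Inserting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:derivative} yields $|\varphi'(s)+sv\varphi(s)|\le\sigma^3(h^{1/4}+2m^{1/2})$.
The derivative of $\exp\{v(s^2-1)/2\}\varphi(s)$ thus obeys the same bound on $[0,1]$.
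Integrating it from $0$ to $1$ proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\textbf{Proving the Bound.}
Multiplying the array by $u/\sigma$ leaves $h$, $m$, and $\ell$ unchanged and replaces $\sigma$ by $|u|$.
It therefore suffices to show that
\begin{align}\label{eq:goal}
\big|E[e(L+W)]-\exp(-\sigma^2/2)\big|\le\sigma^3\big(h^{1/4}+2m^{1/2}+\ell^{1/2}\big).
\end{align}
The linear part is handled by Lyapunov's classical estimate, which we include for completeness.
Let $\xi$ range over the independent summands $a_i$ and $b_t$ of $L$, and put $x=E[\xi^2]$.
By Taylor's theorem, $E[e(\xi)]$ is within $E[|\xi|^3]/6$ of $1-x/2$, and $\exp(-x/2)$ is within $\min\{x/2,x^2/8\}\le x^{3/2}/4\le E[|\xi|^3]/4$ of it.
Products of numbers in the unit disc differ by at most the sum of the differences of their factors, so
\begin{align}\label{eq:linear}
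\big|E[e(L)]-\exp(-Var(L)/2)\big|\le\sum_\xi E[|\xi|^3]
\le\Big(\sum_\xi E[\xi^2]\Big)^{1/2}\Big(\sum_\xi E[\xi^4]\Big)^{1/2}\le\sigma^3\ell^{1/2}.
\end{align}
Since $\sigma^2=Var(L)+v$, Lemma \ref{lem:key} and \eqref{eq:linear} give \eqref{eq:goal}.

\medskip
\noindent\textbf{Passing to the Limit.}
If $w_{11}=0$ almost surely, then $h=m=0$.
Otherwise, $\sigma^2\ge NTE[w_{11}^2]$ gives
\begin{align*}
h\le\frac{H}{(E[w_{11}^2])^2},\qquad m\le\Big(1+\frac NT\Big)\frac{E[w_{11}^4]}{N(E[w_{11}^2])^2}.
\end{align*}
So $h,m\to0$ by Assumption \ref{a:W}.
Next, choose $c>0$ with $c\le T/N\le1/c$.
By \eqref{eq:var}, $\sigma^4$ is at least $c^2N$ times the denominator in Assumption \ref{a:L}.
Hence $\ell$ is at most $c^{-3}$ times the ratio there, and $\ell\to0$.
L\'evy's continuity theorem completes the proof.
\qed

\section{Proof of Corollary \ref{cor:mean}}

Put $z_{it}=w_{it}+r_{it}$ and $z=z_{11}$.
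Within this proof let $\sigma^2$ denote $Var(\widehat\theta)$.
This can only decrease $h$ and $\ell$, which therefore still tend to zero.
Fix $u\ne0$ and multiply the array by $u/\sigma$, so that $\sigma=|u|$.

Repeat the proof of Lemma \ref{lem:key} with $z_{it}$ in place of $w_{it}$, adding to $\calG$ all $\varepsilon_{it}$ other than $\varepsilon_{11}$.
The summands remain orthogonal, so \eqref{eq:sizes} and \eqref{eq:derivative} hold as before.
Since $Y_0$ does not involve $\varepsilon_{11}$, we have $E[z\,e(Y_0)]=E[w_{11}e(Y_0)]$, and \eqref{eq:first} holds with the same $H$.
Write $\|\cdot\|_3$ for the $L^3$ norm.
As $E[|e(Y_\tau)-e(C)|^3]\le2\delta^2$, H\"older's inequality replaces the bound in \eqref{eq:second} by $2\|z\|_3^2(2\delta^2)^{1/3}$.

Now $NTz=D_{11}-E[D_{11}|\alpha_1]-E[D_{11}|\gamma_1]$, so $NT\|z\|_3\le3\|D_{11}\|_3$.
Moreover,
\begin{align*}
E[D_{11}^2]=N^2E[a_1^2]+T^2E[b_1^2]+N^2T^2E[z^2]\le NT\sigma^2.
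\end{align*}
Together these give $NT\|z\|_3^2\le9\sigma^2\rho^{2/3}$.
Integrating as in Lemma \ref{lem:key} and using \eqref{eq:linear}, we obtain
\begin{align*}
\big|E[e(\widehat\theta)]-\exp(-u^2/2)\big|
\le|u|^3\big(h^{1/4}+\ell^{1/2}\big)+18u^2\big\{2u^2\rho^2(N^{-1}+T^{-1})\big\}^{1/3}\to0.
\end{align*}
The conclusion follows from L\'evy's continuity theorem.
\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Barbour, A. D., M. Karo\'nski, and A. Ruci\'nski (1989): ``A central limit theorem for decomposable random variables with applications to random graphs,'' \emph{Journal of Combinatorial Theory, Series B}, 47, 125--145.

Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011): ``Robust inference with multiway clustering,'' \emph{Journal of Business \& Economic Statistics}, 29, 238--249.

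Chiang, H. D. and Y. Sasaki (2023): ``On using the two-way cluster-robust standard errors,'' arXiv:2301.13775.

Chung, F. R. K., R. L. Graham, and R. M. Wilson (1989): ``Quasi-random graphs,'' \emph{Combinatorica}, 9, 345--362.

de Jong, P. (1987): ``A central limit theorem for generalized quadratic forms,'' \emph{Probability Theory and Related Fields}, 75, 261--277.

D\"obler, C. and G. Peccati (2017): ``Quantitative de Jong theorems in any dimension,'' \emph{Electronic Journal of Probability}, 22; arXiv:1603.00804.

G\"otze, F. and A. N. Tikhomirov (1999): ``Asymptotic distribution of quadratic forms,'' \emph{Annals of Probability}, 27, 1072--1098.

Hall, P. (1984): ``Central limit theorem for integrated square error of multivariate nonparametric density estimators,'' \emph{Journal of Multivariate Analysis}, 14, 1--16.

Heyde, C. C. and B. M. Brown (1970): ``On the departure from normality of a certain class of martingales,'' \emph{Annals of Mathematical Statistics}, 41, 2161--2165.

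Imai, S. (2026): ``Gaussian approximation for high-dimensional weighted and two-sample $U$-statistics with size-dependent kernels,'' arXiv:2511.08870, version of November 2026.

Khashimov, Sh. A. (1988): ``On the limiting distribution of two-sample von Mises functional with varying kernel,'' \emph{Theory of Probability and Its Applications}, 33, 179--182.

Kim, I. and A. Ramdas (2024): ``Dimension-agnostic inference using cross U-statistics,'' \emph{Bernoulli}, 30; arXiv:2011.05068.

Le Minh, T. (2026): ``Uniform inference for $U$-statistics of exchangeable arrays under degeneracy,'' arXiv:2611.11388.

Menzel, K. (2021): ``Bootstrap with cluster-dependence in two or more dimensions,'' \emph{Econometrica}, 89, 2143--2188.

Stein, C. (1972): ``A bound for the error in the normal approximation to the distribution of a sum of dependent random variables,'' \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, 2, 583--602.

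Thompson, S. B. (2011): ``Simple formulas for standard errors that cluster by both firm and time,'' \emph{Journal of Financial Economics}, 99, 1--10.

Tikhomirov, A. N. (1980): ``On the convergence rate in the central limit theorem for weakly dependent random variables,'' \emph{Theory of Probability and Its Applications}, 25, 790--809.

Yap, L. (2025): ``Asymptotic theory for two-way clustering,'' \emph{Journal of Econometrics}; arXiv:2301.03805.

\endgroup
\end{document}
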